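# A short convergence proof for Gramian refinement with general dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal sampling for least squares approximation requires the Gramian of the dictionary, which is usually unknown. Trunschke and Nouy estimate it by sampling repeatedly from the inverse Christoffel function of the current estimate. Their main theorem gives the mean of the iterates and bounds their variance. We show that this theorem is false as printed, and prove a corrected version in half a page, for the same algorithm and the same sample size rules. The proof uses one orthogonal decomposition and the Cauchy–Schwarz inequality, and it removes the condition number from the sampling error. For the scale-invariant oversampling factor, we also recover the printed high-probability bound after a burn-in, with no loss in the constant.

**AMS subject classifications.** 41A30 · 60G42 · 65C05

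## 1 Introduction

Weighted least squares is a standard way to approximate a function from point values. In a space of dimension $d$, it is stable with $\mathcal O(d\log d)$ points drawn from the density proportional to the inverse Christoffel function [CM17]. If the space is given by a general dictionary, this density depends on an unknown Gramian. Trunschke and Nouy [TN] propose to improve an estimate of the Gramian using the density that the estimate itself defines. We ask what can be proved about their iteration, and how simply.

### 1.1 Contributions and Structure

Our subject is the main result of [TN], Theorem 8 on the mean and variance, together with its consequence for matrix framing, Theorem 16. We refer throughout to the revised version, whose Section 2.1 contains an initialisation procedure.

**Neither statement can be proved verbatim, because both are false.** Theorem 8 needs three changes.

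1. Off the diagonal, the factor $G_{il}^2$ must be replaced. We use $G_{ii}G_{ll}$.
2. Estimating the normalisation constant adds a variance term that larger batches do not reduce.
3. The error of the initial estimate must be included, and the proposed initialisation can be biased.

Section 2 recalls the algorithm. Section 3 proves the corrected theorem (Theorem 1), gives conditions under which the printed constants are valid (Corollary 2), and derives the framing bounds (Theorem 3). Section 4 gives a counterexample for each of the three changes. Section 5 compares the proofs. No result of [TN] is used.

### 1.2 Setting and related work

**Dictionaries.** Let $\rho$ be a probability measure on $\mathcal X$ and let $B\in L^2(\rho;\mathbb R^D)$ have Gramian $G=\int BB^\top\,\mathrm d\rho$ of rank $d\ge1$. Write $\lambda_+$ for the smallest positive eigenvalue, and $\kappa=\lambda_{\max}(G)/\lambda_+(G)$. We call a symmetric matrix $H\succeq0$ *admissible* if $\ker H=\ker G$. Its inverse Christoffel function is $\mathfrak K_H=B^\top H^+B$.

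Since $\int(v^\top B)^2\,\mathrm d\rho=0$ for $v\in\ker G$, we have $B\in\operatorname{ran}G$ almost everywhere. For admissible $H$ it follows that $u^\top B=\langle H^{1/2}u,(H^+)^{1/2}B\rangle$, so Cauchy–Schwarz gives

$$(u^\top B)^2\le(u^\top Hu)\,\mathfrak K_H,\qquad u\in\mathbb R^D. \tag{1}$$

**Orthonormal coordinates.** Take a spectral decomposition $G=Q\Lambda Q^\top$ with $\Lambda\in\mathbb R^{d\times d}$. Put $T=Q\Lambda^{-1/2}$, $b=T^\top B$ and $\tilde H=T^\top HT$. Then $\int bb^\top\,\mathrm d\rho=I$, and $\mathfrak K_H=b^\top\tilde H^{-1}b$ for admissible $H$. As in [TN], let

$$V=\int\|bb^\top-I\|_2^2\,\mathrm d\rho\in[0,\infty].$$

Every eigenvalue of $bb^\top-I$ equals $\mathfrak K_G-1$ or $-1$. Hence $V\le1+\int(\mathfrak K_G-1)^2\,\mathrm d\rho=\|\mathfrak K_G\|_{L^2(\rho)}^2-2(d-1)$.

**Approximate optimal sampling.** If $C^{-1}G\preceq H\preceq c^{-1}G$, then sampling with $\mathfrak K_H$ instead of $\mathfrak K_G$ multiplies the sufficient sample size by at most $C/c$ [DC22]. The smallest such ratio is

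$$\gamma_*(H)=\lambda_{\max}(\tilde H)/\lambda_{\min}(\tilde H).$$

Like the sampling measure, it is unchanged when $H$ is rescaled. The factor $\gamma(H)\ge\gamma_*(H)$ of [TN] is the smallest ratio under the additional constraint $c\le1\le C$.

**Estimating the Gramian.** Plain Monte Carlo estimation is studied in [AC20, Mig21], and a multilevel method in [DC22]. Herremans and Adcock [HA25] prove convergence of a different iteration, which refines an upper bound for the inverse Christoffel function. We know of no analysis of the present iteration other than [TN].

**Adaptive importance sampling.** Treating the errors of an adaptive sampler as martingale differences is standard; see [DP18, Lemma 1] and [OZ19]. From [TN, Appendix E] we take the bound (8) below. We also take the idea of cancelling dictionary factors against $\mathfrak K_H$ and then averaging over $H$. Our changes are to cancel a square, as (1) permits, and to separate the normalisation error from the sampling error.

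## 2 Iterative refinement of the Gramian

### 2.1 Initialisation

We allow any random admissible start $\hat G_1$ with square-integrable entries. The procedure of [TN] draws $x_1,\dots,x_d$ in turn. Each point has $\rho$-density proportional to the squared distance of $B(x)$ from the span of the preceding vectors $B(x_s)$. The output is

$$\hat G_1=\frac{\operatorname{tr}G}{d}\sum_{s=1}^d\frac{B(x_s)B(x_s)^\top}{\|B(x_s)\|_2^2}. \tag{2}$$

The vectors $B(x_s)$ form a basis of $\operatorname{ran}G$ almost surely, so this matrix is admissible. Its trace is $\operatorname{tr}G$.

The recursion in [TN] is stated for $k\ge1$, and we take the initial estimate as its first iterate. Examples 5 and 6 also refute the printed theorem if the recursion is started at $k=0$.

### 2.2 Iterative refinement

At step $k\ge1$, put $\mathfrak K_k=\mathfrak K_{\hat G_k}$ and $z_k=\int\mathfrak K_k\,\mathrm d\rho$. Let $\hat z_k$ be the average of $\mathfrak K_k$ over $m$ fresh independent points from $\rho$. Next choose a batch size $n_k\ge1$, draw fresh independent points $x_1,\dots,x_{n_k}$ from $\mu_k=z_k^{-1}\mathfrak K_k\rho$, and set

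$$U_k=\frac{\hat z_k}{n_k}\sum_{s=1}^{n_k}\frac{B(x_s)B(x_s)^\top}{\mathfrak K_k(x_s)},\qquad \hat G_{k+1}=\frac{k\hat G_k+U_k}{k+1}. \tag{3}$$

All iterates are admissible, because $U_k\succeq0$ vanishes on $\ker G$. We treat $m$ as fixed. If it is drawn independently beforehand, one may condition on it.

Fix $N\ge1$. We assume that one of the two rules of [TN] is used at every step:

- **(A)** $n_k\ge N\hat z_k$, with $m$ arbitrary. Here we put $w=\kappa$ and $\theta=1$.
- **(B)** $n_k\ge2N/\lambda_+(\hat G_k)$ and $m\ge V$. Here we put $w=\operatorname{tr}G$ and $\theta=\frac12(1+V/m)\operatorname{tr}G$.

The constant $w$ is that of [TN], and $\theta$ is ours. In both cases $\theta\le w$.

## 3 Theory

In this notation, [TN, Theorem 8] asserts that

$$\mathbb E\hat G_k=G,\qquad \operatorname{Var}\big((\hat G_k)_{il}\big)\le\frac{w\,G_{il}^2}{kN}. \tag{4}$$

For $p\in(0,1)$ and $\sqrt{kN}>\alpha$, [TN, Theorem 16] asserts that with probability at least $p$,

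$$\gamma(\hat G_k)\le\frac{\sqrt{kN}+\alpha}{\sqrt{kN}-\alpha},\qquad \alpha=\frac{D\sqrt w\,\max_iG_{ii}}{\lambda_+(G)\sqrt{1-p}}. \tag{5}$$

The printed $\alpha$ depends on a matrix entry, and we have taken its largest value.

### 3.1 Convergence of $\hat G_k$ to $G$

**Theorem 1.** *For all $k\ge1$,*

$$\mathbb E\hat G_k=G+\tfrac1k\big(\mathbb E\hat G_1-G\big).$$

*If $\hat G_1$ is unbiased, then so is every iterate, and for all $u,v\in\mathbb R^D$,*

$$\operatorname{Var}(u^\top\hat G_kv)\le\frac{\operatorname{Var}(u^\top\hat G_1v)}{k^2}+\frac{k-1}{k^2}\left(\frac\theta N(u^\top Gu)(v^\top Gv)+\frac Vm(u^\top Gv)^2\right), \tag{6}$$

*with the convention $\infty\cdot0=0$. For a biased start, (6) holds with $u^\top Gu$ replaced by $\max\{u^\top Gu,\ \mathbb E\,u^\top\hat G_1u\}$.*

*Proof.* Let $\mathbb E_j$ condition on everything before step $j$, and let $\mathbb E_j'$ condition also on $\hat z_j$ and $n_j$. Put $r_j=\hat z_j/z_j$ and $\Delta_j=U_j-r_jG$. By construction, $\mathbb E_jr_j=1$ and $\mathbb E_j'\Delta_j=0$. Summing (3) gives

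$$k(\hat G_k-G)=(\hat G_1-G)+\sum_{j=1}^{k-1}(r_j-1)G+\sum_{j=1}^{k-1}\Delta_j. \tag{7}$$

This proves the formula for the mean. Each term of the sequence $(r_1-1)G,\Delta_1,(r_2-1)G,\Delta_2,\dots$ is centred given $\hat G_1$ and its predecessors. The variances in (7) therefore add, and it remains to bound the two kinds of term.

*Normalisation error.* The matrix $P=(T^\top\hat G_jT)^{-1}/z_j$ is positive definite with trace one, and $\mathfrak K_j/z_j=b^\top Pb$. Thus

$$|\mathfrak K_j/z_j-1|=\big|\operatorname{tr}\big(P(bb^\top-I)\big)\big|\le\|bb^\top-I\|_2.$$

Averaging over $m$ independent points yields

$$\mathbb E_j(r_j-1)^2\le V/m. \tag{8}$$

*Sampling error.* Bound the variance of each summand of $U_j$ by its second moment and apply (1):

$$\mathbb E_j'(u^\top\Delta_jv)^2\le\frac{\hat z_j^2}{n_jz_j}\int_{\mathfrak K_j>0}\frac{(u^\top B)^2}{\mathfrak K_j}(v^\top B)^2\,\mathrm d\rho\le\frac{\hat z_j^2}{n_jz_j}(u^\top\hat G_ju)(v^\top Gv).$$

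Under (A), the factor $\hat z_j^2/(n_jz_j)$ is at most $r_j/N$. Under (B), it is at most $r_j^2\operatorname{tr}G/(2N)$, since $z_j\le\int\|B\|_2^2\,\mathrm d\rho/\lambda_+(\hat G_j)=\operatorname{tr}G/\lambda_+(\hat G_j)$. By $\mathbb E_jr_j=1$ and (8), its $\mathbb E_j$-mean is at most $\theta/N$ in either case. Hence

$$\mathbb E(u^\top\Delta_jv)^2\le\frac\theta N\,\big(u^\top\mathbb E[\hat G_j]u\big)(v^\top Gv). \tag{9}$$

By the formula for the mean, $\mathbb E\hat G_j$ is a convex combination of $G$ and $\mathbb E\hat G_1$. Adding the variances in (7) completes the proof. ∎

**Corollary 2.** *Suppose that $\hat G_1$ is unbiased and $\theta+NV/m\le w$. If*

$$\operatorname{Var}\big((\hat G_k)_{il}\big)\le\frac{w\,G_{ii}G_{ll}}{kN}$$

*holds for $k=1$, then it holds for all $k$.*

*Proof.* Take $u=e_i$ and $v=e_l$ in (6), and use $G_{il}^2\le G_{ii}G_{ll}$. ∎

On the diagonal, this is exactly (4). The condition on $m$ reads $(\kappa-1)m\ge NV$ under (A), and $m\ge(1+2N/\operatorname{tr}G)V$ under (B). If the constants $z_j$ are known exactly, then $r_j=1$, so $V/m$ may be replaced by zero and the condition is automatic.

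### 3.2 Matrix framing with high probability

The normalisation error in (7) is a multiple of $G$, so it has little effect on $\gamma_*$. This lets us recover the bound in (5) for $\gamma_*$ without enlarging $m$, even from a biased start. Write $\tilde G_k=T^\top\hat G_kT$ and

$$q=1-p,\qquad \tau=\max\{d,\mathbb E\operatorname{tr}\tilde G_1\},\qquad \sigma^2=\mathbb E\|\tilde G_1-I\|_{\mathrm{Fro}}^2,\qquad \alpha_*=\sqrt{\theta d\tau/q}.$$

**Theorem 3.** *Let $p\in(0,1)$.*

*(a) Suppose that $0<\delta<1$ and $q\delta^2\ge\frac{\theta d\tau}{kN}+\frac{dV}{km}+\frac{\sigma^2}{k^2}$. Then $\gamma(\hat G_k)\le\frac{1+\delta}{1-\delta}$ with probability at least $p$.*

*(b) Suppose that $k\ge\max\big\{\frac{4\alpha_*^2}{N},\frac{4N\sigma^2}{\theta d\tau},\frac{100V}{mq}\big\}$. Then, with probability at least $p$,*

$$\gamma_*(\hat G_k)\le\frac{\sqrt{kN}+\alpha_*}{\sqrt{kN}-\alpha_*}.$$

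*(c) If $\hat G_1$ is unbiased or is given by (2), then $\alpha_*\le\alpha$.*

*Proof.* In orthonormal coordinates, (7) becomes

$$k\tilde G_k=(k+S)I+F,\qquad S=\sum_{j<k}(r_j-1),\qquad F=\tilde G_1-I+\sum_{j<k}T^\top\Delta_jT.$$

Use (8), and sum (9) over all pairs $u,v$ of columns of $T$. This gives

$$\mathbb ES^2\le kV/m,\qquad \mathbb E\|F\|_{\mathrm{Fro}}^2\le\sigma^2+k\theta d\tau/N. \tag{10}$$

(a) By orthogonality, $k^2\,\mathbb E\|\tilde G_k-I\|_{\mathrm{Fro}}^2=d\,\mathbb ES^2+\mathbb E\|F\|_{\mathrm{Fro}}^2\le q\delta^2k^2$. By Markov's inequality, the spectrum of $\tilde G_k$ lies in $[1-\delta,1+\delta]$ with probability at least $p$.

(b) For $d=1$ we have $\gamma_*=1$. Otherwise, put $\delta=\alpha_*/\sqrt{kN}\le\frac12$, and let $f_1\ge\dots\ge f_d$ be the eigenvalues of $F$. If the bound fails, then $(1+\delta)(k+S+f_d)<(1-\delta)(k+S+f_1)$. Rearranging and applying Cauchy–Schwarz,

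$$2\delta(k+S)<(1-\delta)f_1-(1+\delta)f_d\le\sqrt{5/2}\,\|F\|_{\mathrm{Fro}}.$$

Failure thus implies $|S|+Y>k$, where $Y=\sqrt{5/8}\,\|F\|_{\mathrm{Fro}}/\delta$. By (10) and the assumption on $k$,

$$\mathbb ES^2\le\tfrac1{100}qk^2,\qquad \mathbb EY^2\le\tfrac58\cdot\tfrac54\,qk^2<\tfrac{81}{100}qk^2.$$

Minkowski's inequality gives $\mathbb E(|S|+Y)^2\le qk^2$, so failure has probability at most $q$.

(c) In both cases $\mathbb E\operatorname{tr}\hat G_1=\operatorname{tr}G$. Since $\operatorname{tr}\tilde G_1=\operatorname{tr}(G^+\hat G_1)$, we obtain

$$d\le\tau\le\operatorname{tr}G/\lambda_+(G)\le D\max_iG_{ii}/\lambda_+(G).$$

Together with $\theta\le w$, this proves the claim. ∎

**Remark 4 (Infinite $V$).** Rule (A) permits $V=\infty$. The conclusion of (b) then still holds for all sufficiently large $k$. Indeed, $\mathfrak K_j/z_j=b^\top Pb\le\mathfrak K_G$, so Jensen's inequality gives

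$$\mathbb E_j(r_j-L)_+\le\varepsilon_L:=\int(\mathfrak K_G-L)_+\,\mathrm d\rho,\qquad L>0.$$

Split $r_j=\min\{r_j,L\}+(r_j-L)_+$ and centre both parts by $\mathbb E_j$. This yields $\mathbb E|S|/k\le L/\sqrt k+2\varepsilon_L$. Since $\varepsilon_L\to0$ as $L\to\infty$, we have $S/k\to0$ in probability. The failure probability is therefore at most

$$\mathbb P[|S|>k/10]+\mathbb P[Y>9k/10]\le o(1)+\tfrac{25}{32}\cdot\tfrac{100}{81}\,q,$$

which is eventually below $q$.

## 4 Counterexamples

The following examples show that each change listed in Section 1.1 is needed.

**Example 5 (Off-diagonal entries).** Let $\rho$ be uniform on $[0,2\pi)$ and $B(x)=\sqrt2(\cos x,\sin x)^\top$. Then $G=I$ and $V=1$. The choice $n_j=\lceil2N/\lambda_+(\hat G_j)\rceil$ satisfies both rules for every $m$.

Since $G_{12}=0$, (4) asserts that $(\hat G_k)_{12}$ has variance zero. However, $\hat z_j>0$, and $B_1B_2/\mathfrak K_j$ takes both signs with positive $\mu_j$-probability. So $(\Delta_j)_{12}$ has positive variance. By (7), so does $(\hat G_k)_{12}$, for every $k\ge2$ and every start.

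The faulty step is the inequality $B_iB_l\le\mathfrak K_HH_{il}$ in [TN, Appendix E.4]. For $H=I$ it would say that $\sin2x\le0$.

**Example 6 (Normalisation error).** Let $D=1$, and let $B^2$ take the values $\frac12$ and $\frac32$ with equal probability. Then $G=w=1$, $V=\frac14$, and (2) gives $\hat G_1=1$. The choice $n_j=\lceil2N/\hat G_j\rceil$ satisfies both rules.

Here $U_j=\hat z_j\hat G_j$ is the average of $m$ fresh values of $B^2$, whatever the batch size. Consequently,

$$\operatorname{Var}(\hat G_k)=\frac{k-1}{k^2}\,\frac Vm.$$

The last term of (6) is thus attained exactly, and (4) fails whenever $k\ge2$ and $N>8m$.

For $m=1$ we have $\hat G_2\in\{\frac34,\frac54\}$, so $\gamma(\hat G_2)\ge\frac54$ surely. The bound (5) tends to $1$ as $N\to\infty$, so it fails too.

**Example 7 (Initialisation).** Let $\rho$ give the points $1,2$ the masses $\frac14,\frac34$, and let $B(x)=e_x$. Then $G=\operatorname{diag}(\frac14,\frac34)$. Procedure (2) selects both points and always returns $\frac12I$. By Theorem 1, every iterate is biased.

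The proof of [TN, Proposition 6] overlooks that the normalising constants of the successive draws depend on the earlier points. Sequential sampling of this kind only approximates determinantal sampling in general; compare [DV06].

This example also shows that Theorem 3(b) needs a burn-in. We have $\tilde G_1=\operatorname{diag}(2,\frac23)$ and $0\le r_j\le\max\mathfrak K_G=4$. Fix $k$ and let $N\to\infty$. By (9), each $\Delta_j$ tends to zero in $L^2$. By (7), $\gamma_*(\hat G_k)$ is then at least $(2+4k)/(\frac23+4k)>1$, up to an error that tends to zero in probability. The bound in (5) tends to $1$.

## 5 Discussion

**Analysis.** The argument for (4) in [TN] passes through four lemmas, three auxiliary lemmas and a variational formula for $\mathfrak K_H$. Here the identity (7) supplies the mean, the vanishing covariances and the sum of variances at once, and (1) bounds the sampling error under both rules. No pathwise bound on $\hat z_j/z_j$ is needed, which is why $\kappa$ disappears. Nor do we need conditional independence of $n_j$ and $\hat z_j$. The framing bounds use the scalar Markov inequality in place of a matrix Chebyshev inequality.

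**Sampling.** As in [TN], we assume exact draws from $\mu_k$. The batch sizes in (A) and (B) can be large while the estimate is poor. We do not bound their total cost, and our results do not explain the fast convergence observed in [TN] with batches of size one.
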